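# Policy Search: No Oracle-Efficient Algorithm Has a Much Better Guarantee than a Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Policy Search optimizes an averaged value function over a restricted policy space. Scherrer and Geist showed that on a convex space, with a suitable sampling distribution, its loss is at most $H^2\epsilon$. Here $H=1/(1-\gamma)$ is the horizon and $\epsilon$ is the error with which the space represents greedy policies. They asked whether an efficient method could achieve $H\epsilon$. We show that no algorithm accessing the space through a classification oracle can do so, even if *the MDP is known*, *the oracle is exact*, and *the greedy error is at most $\epsilon$ at every state*. The space then always contains a policy with loss at most $H\epsilon$. Yet obtaining loss $o(H^2\epsilon/\log H)$ takes more than $2^{|\mathcal S|^{1-\gamma}}$ oracle calls in the worst case, even when non-stationary sequences of policies from the space are allowed.

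## 1 Introduction

We study the search for a good policy of a discounted Markov Decision Process (MDP) inside a prescribed policy space. Approximate dynamic programming methods, such as Direct Policy Iteration (Lazaric et al., 2010), repeatedly move to a nearly greedy member of the space. Local Policy Search (LPS) and Conservative Policy Iteration (CPI; Kakade and Langford, 2002) take small steps that increase an averaged value. In both families, the greedy step is a cost-sensitive classification problem.

The guarantees of both families multiply the greedy error by the square of the horizon. Scherrer and Geist (2013) proved such a bound for every local optimum in a convex space. They left two questions open. Is the square necessary? And can one efficiently find a policy that is greedy with respect to itself under a *fixed* state distribution, which would save one factor of the horizon?

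There are reasons to hope for an improvement. The classical tightness examples defeat particular algorithms only, and linear dependence is attainable in several neighboring settings (Scherrer and Lesner, 2012; Russo, 2020; Weisz et al., 2022). Moreover, when the greedy error is small at every state, a policy with linear loss does exist in the space.

Our main result (Theorem 3) is that *up to a factor $\log H$, the quadratic guarantee is the best that polynomially many classification steps can deliver*. The algorithm knows the model and chooses its own state weights, so neither estimation nor exploration causes the difficulty. Section 2 sets up the problem, and Section 3 proves the lower bound. Section 4 compares it with earlier work and answers the second question. Section 5 lists what remains open.

## 2 Background and notations

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, rewards bounded in absolute value by $R_{\max}$, and a discount factor $\gamma$. We put $H=1/(1-\gamma)$. A policy $\pi$ has value $v_\pi$, action values $q_\pi$ and Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$. We write $Tv=\max_\pi T_\pi v$, and $\pi_*$ for an optimal policy, with value $v_*$. The occupancy measure is $d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$. The *loss* of $\pi$ from $\mu$ satisfies the standard relation
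$$\mu(v_*-v_\pi)=H\,d_{\mu,\pi_*}(T_{\pi_*}v_\pi-v_\pi)\le H\,d_{\mu,\pi_*}(Tv_\pi-v_\pi).\tag{1}$$

Let $\mathcal P$ be a set of deterministic policies and $\Pi$ its convex hull. A mixture draws its component anew at each step. Following Scherrer and Geist, set
$$\mathcal G_\Pi(\pi,\nu,\epsilon')=\Big\{\pi'\in\Pi:\ \nu T_{\pi'}v_\pi+\epsilon'\ge\max_{\pi''\in\Pi}\nu T_{\pi''}v_\pi\Big\},$$
$$\mathcal E_\nu(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}d_{\nu,\pi}(Tv_\pi-T_{\pi'}v_\pi).$$
They show that approximate local optima of $\pi\mapsto\nu v_\pi$ are characterized by $\pi\in\mathcal G_\Pi(\pi,d_{\nu,\pi},\epsilon')$, and that this condition implies
$$\mu(v_*-v_\pi)\le H^2\left\|\frac{d_{\mu,\pi_*}}{\nu}\right\|_\infty(\mathcal E_\nu(\Pi)+\epsilon').\tag{2}$$
Our lower bound holds under a more demanding notion of error.

**Definition 1 (uniform greedy complexity).**
$$\mathcal E_\infty(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}\|Tv_\pi-T_{\pi'}v_\pi\|_\infty .$$

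Clearly $\mathcal E_\nu(\Pi)\le\mathcal E_\infty(\Pi)$ for every $\nu$.

**Definition 2 (oracle algorithm).** An oracle algorithm knows the MDP and $\mu$, may randomize, and has unlimited computing power. It accesses $\mathcal P$ by submitting arbitrary functions $f:\mathcal S\times\mathcal A\to\mathbb R$. Each call returns the lexicographically first maximizer of $\sum_s f(s,\pi(s))$ over $\pi\in\mathcal P$. The algorithm outputs policies $\pi_0,\pi_1,\ldots\in\Pi$, where $\pi_t$ is used at time $t$. Its loss is $\mu v_*$ minus the expected return of this sequence from $\mu$.

A stationary output is a special case. The output need not be a mixture of the oracle's answers.

## 3 Main result

We construct one MDP and a family of policy spaces. We then prove that every space in the family has small uniform greedy complexity (Theorem 1) and that its good policies are hard to find (Theorem 2).

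The idea is as follows. A good policy pays once for a lease on a secret key, and then earns a reward at every step by renewing that lease for free. The space also contains decoys, which spread their actions over many keys. Decoys pay at almost every step, but they match the good policy on any classification problem that does not single out its key. Finally, the space contains a long chain of policies that stop at once. Each is nearly greedy with respect to the previous one, and only the end of the chain reveals the secret.

**Parameters.** Throughout, $O(\cdot)$ hides absolute constants and $H$ exceeds a large absolute constant. Let $\xi$ be the absolute constant of Lemma 1 below, and put
$$c=\xi^2/8,\quad \kappa=\xi^2/16,\quad K=3\lfloor H/9\rfloor,\quad m=\lceil\log_2K\rceil,$$
$$\eta=K^{-3},\quad L=\eta^{-4},\quad \zeta=\eta^{10}.$$
Let $\Sigma$ be an alphabet of size $6/\zeta$, and let $n$ be a large multiple of $1/\zeta$. Fix a set $\mathcal K\subset\Sigma^n$ of at least $2^{\zeta n}$ *keys*, any two of which agree in fewer than $\zeta n$ positions. The greedy Gilbert–Varshamov construction gives such a set, since each word excludes a fraction at most $\binom n{\zeta n}|\Sigma|^{-\zeta n}\le2^{-\zeta n}$ of all words. We write $w(i)$ for the symbol of $w$ at position $i$, and we fix a public key $\alpha_0$.

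We describe the MDP without discounting; the proof of Theorem 3 restores the discount. Action sets may be equalized by duplicating actions.

**Definition 3 (the MDP).** A *history* $z$ is a list of at most $K$ triples $(i,u,p)\in[n]\times\Sigma\times\{0,1\}$. A *play state* is a pair $(z,i)$. Under $\mu$, the history is empty and $i$ is uniform. When $|z|<K$ there are two kinds of action.

- The *move* $(u,p)$ earns $c-p$, appends $(i,u,p)$ to $z$, and draws a new uniform position.
- *Stopping on* $u\in\Sigma$ earns $c$ and starts an audit.

When $|z|=K$, the only action is to stop on a special symbol $u=\star$, which earns $0$ and starts an audit.

An *audit* lasts $K$ steps. Its states record $(z,i,u)$ and the audit actions taken so far. Each action is a *report*
$$(u^-,u^0,u^+,e,\ell)\in(\Sigma\cup\{\bot\})\times\Sigma\times(\Sigma\cup\{\bot\})\times\{0,1\}\times\{0,\dots,m\}.$$
The audit's only reward is a payment $A+B+C$ at its last step, after which the process is absorbed with reward zero.

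Every play or audit state also carries a *seed* $j\in[L]$. It is drawn uniformly afresh at each step and has no effect on rewards or transitions.

To define the payment, call $u^0$ the *name* of a report, and call the report *final* if $u^+=\bot$. Let $F_{u'}$ count the final reports named $u'$, and let $F'_{u'}$ count those among them with $e=1$. Put $\psi(k)=\min\{1,k/(\kappa K)\}$.

Cut the reports into $K/3$ blocks of three. In a block, set $\hat\beta=1/4$ if the name of the third report is one of the three symbols of the second, and $\hat\beta=-3/4$ otherwise. With $(u^-,u^0,u^+)$ taken from the first report, the *score* of the block is
$$\tfrac14+(1+\hat\beta)\mathbf 1_{u=u^+}+\mathbf 1_{u=u^0}+(1-\hat\beta)\mathbf 1_{u=u^-}-\hat\beta\,\mathbf 1_{u=\alpha_0(i)}\ \in[0,4].$$
The three terms of the payment are:

- $A=\max\{\text{average score},\,4\psi(F_u)\}$ if $u\in\Sigma$, and $A=4\max_{u'}\psi(F_{u'})$ if $u=\star$;
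- $B=\max_{u'}\psi(F'_{u'})$;
- $C=\frac1K\sum\ell$, summed over the reports whose name occurs exactly once.

The payment lies in $[0,m+5]$, and *changing one report changes it by $O(m/K)$*. For $C$, this holds because the change affects the uniqueness of at most two other reports.

The *lease* $\tau_w(z)\in\{0,\dots,m\}$ of a key $w$ is zero for the empty history. Appending $(i,u,p)$ *renews* it to $m$ if $u=w(i)$ and either $p=1$ or the lease was positive. Otherwise the lease $\tau$ becomes $\tau^-=\max\{\tau-1,0\}$.

**Definition 4 (the policy space).** A *type* consists of a role, *stopper* or *runner*, and a triple $(w^-,w,w^+)$ with $w\in\mathcal K$ and $w^\pm\in\mathcal K\cup\{\bot\}$. It prescribes the following rule.

- At $(z,i)$ with $|z|<K$, a stopper stops on $w(i)$, and a runner makes the move $(w(i),\mathbf 1_{\tau_w(z)=0})$.
- During an audit, both report $(w^-(i),w(i),w^+(i),\mathbf 1_{\tau_w(z)>0},\ell)$, where $\bot(i)=\bot$. A stopper uses $\ell=0$. A runner uses $\ell=\tau_w(z)^-$ if $|z|<K$, and $\ell=\tau_w(z)$ if $|z|=K$.

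A *variant* of a type is a deterministic rule obtained by changing, for each $z$, the action in at most $\eta n$ play states $(z,i)$.

Given distinct keys $\alpha_0,\dots,\alpha_N$ with $N\ge1$, put $\alpha_{-1}=\alpha_{N+1}=\bot$. The *chain types* are the stoppers $(\alpha_{k-1},\alpha_k,\alpha_{k+1})$ for $0\le k\le N$, and the single runner $(\alpha_{N-1},\alpha_N,\bot)$.

The set $\mathcal P$ consists of the policies that follow, on each seed $j$, a variant of a type $\sigma_j$, where either

- all $\sigma_j$ equal the same chain type (a *chain policy*), or
- no two of $\sigma_1,\dots,\sigma_L$ share a key (a *decoy*).

We can now state the first half of the argument.

**Theorem 1.** *For every chain and every $\pi\in\Pi$, some chain policy is $O(m/K)$-greedy with respect to $v_\pi$ at every state.*

The proof uses three lemmas. The first shows that mixing the stoppers of the chain cannot produce an equilibrium before its end.

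**Lemma 1.** *Let $x_0,\dots,x_N\ge0$ have sum at most $1$, and put $x_k=0$ for other $k$. Define*
$$\beta=\sum_{|k-l|\le1}x_kx_l-\tfrac34,\qquad G_k=(1+\beta)x_{k-1}+x_k+(1-\beta)x_{k+1}-\beta\mathbf 1_{k=0},$$
*as well as $G^*=\max_{0\le k\le N}G_k$ and $R=G^*-\sum_kx_kG_k$. There is an absolute constant $\xi\in(0,1/100)$ such that $R\le\xi^2$ implies $x_N\ge\xi$.*

*Proof.* Suppose that $R\le\xi^2$ and $x_N<\xi$. The implied constants below do not depend on $\xi$. We have $\beta\in[-3/4,1/4]$ and
$$\sum_kx_kG_k=\tfrac34+\beta(1-x_0),\qquad R=\Big(1-\sum_kx_k\Big)G^*+\sum_kx_k(G^*-G_k).\tag{3}$$
All terms of $R$ are nonnegative, since $G^*\ge G_N\ge0$. If $\beta\ge0$, then $G^*\ge3/4$. Otherwise $G^*\ge\max\{3/4+\beta,-\beta\}$. In both cases $G^*\ge3/8$.

Call $k$ *heavy* if $x_k\ge\xi$. A heavy index has $G_k\ge G^*-\xi$. If no $k\ge1$ is heavy, then $G_k\le3\xi$ for all $k\ge2$, and (3) forces $x_0=1-O(\xi)$ and $\beta=1/4-O(\xi)$. In particular, a heavy index always exists.

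For $0\le k<N$, put $s_k=x_k+x_{k+1}+\mathbf 1_{k=0}\le2$. Then
$$G_{k+1}-G_k=\beta s_k+(1-\beta)x_{k+2}-(1+\beta)x_{k-1}.\tag{4}$$
Let $k$ be the first heavy index. Equation (4) gives $\beta s_k\le3\xi$. Since $3/8-\xi\le G_k\le2\xi+2s_k$, we have $s_k\ge1/8$, so $\beta\le24\xi$. For small $\xi$, it follows that $0$ is not the only heavy index.

The last heavy index $l$ therefore satisfies $1\le l<N$. Equation (4) at $l-1$ gives
$$-\beta s_{l-1}+(1+\beta)x_{l-2}\le3\xi.$$
As before, $G_l\le2\xi+2s_{l-1}$ gives $s_{l-1}\ge1/8$. Hence $|\beta|\le24\xi$ and $x_{l-2}=O(\xi)$.

By (3), $G^*=3/4+O(\xi)$. Thus $g=x_{l-1}+x_l$ satisfies $g=G_l+O(\xi)=3/4+O(\xi)$. But then
$$\tfrac34+\beta\le g^2+(1-g)^2+2(x_{l-2}+x_{l+1})=\tfrac58+O(\xi),$$
which is impossible for small $\xi$. ∎

Fix $\pi\in\Pi$ and a representation of it as a mixture of chain policies and decoys. A *draw* picks a component and a uniform seed, and hence a variant of a type. The policy acts by an independent draw at each step. For every key,
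$$\Pr(\text{the draw is a decoy whose type contains that key})\le1/L.\tag{5}$$
Let $\theta$, $\phi$ and $\delta$ be the probabilities of drawing a stopper, the chain runner and a decoy runner, so that $\theta+\phi+\delta=1$. Let $x_k$ be the probability of a chain draw with middle key $\alpha_k$. Writing $w$ for the middle key of the draw, put
$$\Lambda(z)=\mathbb E[\mathbf 1_{\text{decoy runner}}\,\tau_w(z)],\qquad\Lambda^-(z)=\mathbb E[\mathbf 1_{\text{decoy runner}}\,\tau_w(z)^-].$$
Also put $\tau(z)=\tau_{\alpha_N}(z)$, $e(z)=\mathbf 1_{\tau(z)>0}$ and $\chi=\mathbb E\,\psi(\mathrm{Bin}(K,x_N))$.

Consider an *ideal audit*, in which the keys of chain draws serve as their own symbols, and each key of each decoy draw is replaced by a fresh symbol. Let $U_k$ be the expectation of $A$ in this audit when $u=\alpha_k$. The reports in a block are independent and $\mathbb E\hat\beta=\beta$, so
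$$U_k=\tfrac14+G_k\quad(k<N),\qquad\max\{\tfrac14+G_N,\,4\chi\}\le U_N\le4.\tag{6}$$
For a fresh symbol $u$, we have $A=1/4$. Note also that $\sum_k|U_k-1/4|\le8$.

Let $M=\max_kU_k=U_{k^*}$, so that $1/4\le M\le4$. The *stopping regret* is
$$\Gamma=\mathbb E[\mathbf 1_{\text{stopper}}(M-U)],$$
where $U=U_k$ for chain stopper $k$ and $U=1/4$ for a decoy. The next lemma shows that the real audit is close to the ideal one at most positions.

**Lemma 2.** *All but $\eta n$ positions $i$ are* good*, in the sense that the following statements hold.*

*(a) For every $u\in\Sigma$, the probability of a decoy draw with $w(i)=u$ is at most $\eta$.*

*(b) There is a function $U^i$ on $\Sigma$, with maximum $U^i(\alpha_{k^*}(i))=M$, such that*
$$\mathbb E[\mathbf 1_{\rm stopper}\,U^i(w(i))]=\theta M-\Gamma+O(\eta).$$
*For every $z$ with $|z|<K$, the expected payment after stopping on $u$ at $(z,i)$ is $U^i(u)+\chi e(z)+\Lambda^-(z)+O(m/K)$.*

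*(c) For every $z$ with $|z|=K$, the expected payment is $4\chi+\chi e(z)+\Lambda(z)+O(m/K)$.*

*Proof.* Let $\mathcal B$ consist of $\alpha_0,\alpha_N,\alpha_{k^*}$ and all $\alpha_k$ with $x_{k-1}+x_k+x_{k+1}>1/L$. Then $|\mathcal B|\le4L$. Call an occurrence of a key in a draw *minor* if the draw is a decoy or the key is outside $\mathcal B$. Let $\lambda(w')$ be the probability that $w'$ has a minor occurrence. By (5), $\lambda\le2/L$, and the total mass of $\lambda$ is at most $3$.

Declare $i$ good if the keys of $\mathcal B$ have distinct symbols at $i$, and the keys sharing any one symbol at $i$ have $\lambda$-mass at most $\eta$. For uniform $i$, the first condition fails with probability at most $8L^2\zeta=8\eta^2$. The expected sum of the squared masses of the symbols is at most $6/L+9\zeta\le15\eta^4$. By Markov's inequality, the second condition fails with probability at most $15\eta^2$. Since $23\eta^2\le\eta$, this proves the count and (a).

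Fix a good $i$. Put $U^i(u)=U_k$ if $u=\alpha_k(i)$ with $\alpha_k\in\mathcal B$, and $U^i(u)=1/4$ otherwise. Stoppers with a minor middle key put mass at most $\eta$ on each symbol. Replacing their $U^i(w(i))$ by $1/4$ therefore changes the expectation by at most $8\eta$. The chain stoppers among them have $|U_k-1/4|\le2/L$. This proves the first assertion of (b).

Now run the real and ideal audits on the same draws. In the ideal audit, replace $u\in\Sigma$ by the key of $\mathcal B$ with that symbol, or by a fresh symbol if there is none. Except with probability $O(K^2\eta)=O(1/K)$, no minor occurrence has the symbol $u$ or shares a symbol with another draw. In that case all equality tests in the payment have the same outcome in both audits. The expected payments thus differ by $O(m/K)$.

In the ideal audit, $F_{\alpha_N}$ has law $\mathrm{Bin}(K,x_N)$, and every other name has at most one final report. Hence $\mathbb EB=\chi e(z)+O(1/K)$, and $\mathbb EA=4\chi+O(1/K)$ when $u=\star$.

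All decoy names are unique, so decoys contribute $\Lambda^-(z)$ to $\mathbb EC$ if $|z|<K$, and $\Lambda(z)$ if $|z|=K$. Chain reports with $\ell\ne0$ all have the same name, so they contribute at most $m/K$. ∎

The value of an arbitrary mixture is described by a small recursion. For $0\le\tau\le m$, put $y_K(\tau)=4\chi-M\le0$ and
$$y_t(\tau)=c-\Gamma-\delta+\phi\big[y_{t+1}(m)-(1-\chi)\mathbf 1_{\tau=0}\big]+\delta\big[y_{t+1}(\tau^-)-\chi\mathbf 1_{\tau=1}\big].\tag{7}$$

**Lemma 3.** *Let $i$ be good, $t=|z|<K$, $\tau=\tau(z)$ and $b=c+M+\Lambda^-(z)+\chi e(z)$. Up to $O(m/K)$, the action values of $\pi$ at $(z,i)$ are*
$$\begin{array}{ll}
b-M+U^i(u)&\text{for stopping on }u,\\
b+y_{t+1}(m)-(1-\chi)\mathbf 1_{\tau=0}&\text{for the chain runner's move},\\
b-p+y_{t+1}(\tau^-)-\chi\mathbf 1_{\tau=1}&\text{for a move }(u,p)\text{ that does not renew }\alpha_N.
\end{array}$$

*Proof.* Let $V(z)$ be the value of $\pi$ at history $z$, averaged over the position and seed. Put
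$$\tilde V(z)=M+\Lambda(z)+\chi e(z)+y_{|z|}(\tau(z)).$$
By Lemma 2(a), any move at a good position leads to a history $z'$ with $\Lambda(z')=\Lambda^-(z)+O(m\eta)$. The last two expressions of the lemma therefore equal the immediate reward plus $\tilde V(z')$, up to $O(m\eta)$. The first expression follows from Lemma 2(b). It remains to show that $E_t=\max_{|z|=t}|V(z)-\tilde V(z)|$ is $O(m/K)$.

Lemma 2(c) gives $E_K=O(m/K)$. For $t<K$, consider three exceptional events: the position is not good, the variant departs from its type, or a decoy runner plays $\alpha_N(i)$. Together they have probability at most $3\eta$. All values involved are $O(K)$, so these events contribute $O(K\eta)$.

The probability of drawing a decoy runner whose lease is zero is $\delta-\Lambda(z)+\Lambda^-(z)$. Averaging the three expressions over the draw thus gives, up to $O(K\eta)$,
$$b-\Gamma-\delta+\Lambda(z)-\Lambda^-(z)+\phi\big[y_{t+1}(m)-(1-\chi)\mathbf 1_{\tau=0}\big]+\delta\big[y_{t+1}(\tau^-)-\chi\mathbf 1_{\tau=1}\big].$$
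By (7), this is $\tilde V(z)$. The audit error is incurred only on stopping, so
$$E_t\le\theta\,O(m/K)+(1-\theta)E_{t+1}+O(K\eta).$$
Induction gives $E_t=O(m/K+K^2\eta)=O(m/K)$. ∎

*Proof of Theorem 1.* During an audit, the reports of $\pi$ do not depend on earlier reports. Since one report changes the payment by $O(m/K)$, every audit action is $O(m/K)$-greedy. At play states whose position is not good, a variant may take an exactly greedy action. There is no choice when $|z|=K$.

It therefore suffices to find one chain type that is nearly greedy at all the states covered by Lemma 3. The only move omitted from that lemma renews $\alpha_N$ with an unnecessary payment. By the same computation, it is worse than the runner's move by $1+O(m/K)$.

*Case 1: $\Gamma+\delta\ge c$.* By (7) and induction, all $y_t(\tau)\le0$. Every action has value at most $b+O(m/K)$. Chain stopper $k^*$ attains $b$ up to $O(m/K)$.

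*Case 2: $\Gamma+\delta<c$.* By (6), $G^*\le M-1/4$, and $G^*-G_k\le M-U_k$ for $k<N$. Equation (3) then gives
$$R\le\Gamma+4\delta+4x_N.$$
If $x_N<2\kappa$, then $R\le4c+8\kappa=\xi^2$, contradicting Lemma 1. So $x_N\ge2\kappa$, and Chernoff's bound gives $1-\chi\le e^{-\kappa K/4}$.

Define $\bar y_K=0$ and $\bar y_t=c-\Gamma-\delta+(1-\theta)\bar y_{t+1}$. Then $\bar y_t\ge0$, and $y_t(\tau)\le\bar y_t$ for all $\tau$. Unroll (7) from $\tau=m$. Each occurrence of the penalty $\chi\mathbf 1_{\tau=1}$ requires $m$ consecutive branches of weight $\delta$. Since $M\le4$ and $\delta\le1/4$,
$$\bar y_t-y_t(m)\le(K+4)(1-\chi)+K\delta^m=O(1/K).$$
Every action has value at most $b+\bar y_{t+1}+O(m/K)$. The chain runner attains this up to $O(m/K)$. ∎

We turn to the second half of the argument.

**Theorem 2.** *Let $Q\ge1$ be an integer, $Q'=9L^2Q+2K$ and $N=2Q'+1$. Assume $|\mathcal K|\ge100Q'^2$. Draw $\alpha_1,\dots,\alpha_N$ uniformly without replacement from $\mathcal K\setminus\{\alpha_0\}$. Any oracle algorithm making at most $Q$ calls has loss at least $cK-m-7$ with probability at least $9/10$.*

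*Proof.* We may fix the algorithm's randomness. To *probe* a key is to ask for the list of chain types containing it.

*One oracle call can be simulated by $9L^2$ probes.* Perturb $f$, independently of the chain, so that distinct deterministic policies have distinct objective values and ties are resolved lexicographically. The objective is a sum over seeds. Let $f_j(\sigma)$ be the largest contribution of seed $j$ over the variants of type $\sigma$.

For each $j$, select $3L$ types in succession, each maximizing $f_j$ among the types that share no key with those already selected for $j$. Probe all keys of all selected types. There are at most $9L^2$ of them.

Suppose a chain type $\sigma$ contains none of these keys. It was a candidate at every selection, so each type selected for $j$ has value at least $f_j(\sigma)$. We can choose one selected type for each seed so that no two share a key: earlier choices use at most $3(L-1)$ keys, and so exclude fewer than $3L$ candidates. The resulting decoy is at least as good as every policy of type $\sigma$. The unique maximizer is therefore a decoy or has a chain type revealed by the probes, and it can be computed.

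*A large weight on the chain runner reveals $\alpha_N$.* Let $\theta_t,\phi_t,\delta_t$ be the draw probabilities of the output $\pi_t$. For each $t<K$, probe every key $w$ such that, from a state drawn from $\mu$, the policy $\pi_t$ makes a move with symbol $w(i)$ with probability at least $2/5$. At most two keys qualify, since three would give $6/5\le1+3\zeta$. If $\phi_t>1/2$, then $\alpha_N$ qualifies. We have now used at most $Q'$ probes.

*The key $\alpha_N$ is rarely probed.* Call the $h$-th probe *lucky* if it equals some $\alpha_k$ with $k>2h-2$. Any probe of $\alpha_N$ is lucky. If the first $h-1$ probes are not lucky, their answers are determined by $\alpha_0,\dots,\alpha_{2h-2}$. Conditionally on this event and this prefix, the remaining keys are uniform among those neither probed nor in the prefix. The probability of any lucky probe is thus at most
$$\frac{Q'N}{|\mathcal K|-3Q'}<\frac1{10}.$$
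With probability at least $9/10$, then, $\phi_t\le1/2$ for all $t<K$.

*Such an output earns little.* Fix it, and sample in advance its draws and positions for times $0,\dots,K-1$. Some variant departs from its type during play with probability at most $K\eta$. By (5) and the distance of the code, the probability that some decoy draw has a middle key agreeing with an earlier draw's middle key, at that earlier position, is at most $K^2(1/L+\zeta)$.

Outside these two events, every decoy runner has lease zero and pays. The events contribute $O(1/K)$ to the expected play reward. Since $c-\delta_t\le1/2-\delta_t\le\theta_t$, that reward is at most
$$\sum_{t<K}(c-\delta_t)\prod_{t'<t}(1-\theta_{t'})+O(1/K)\le\sum_{t<K}\theta_t\prod_{t'<t}(1-\theta_{t'})+1\le2.$$
The audit adds at most $m+5$. On the other hand, making $K$ moves with $p=0$ earns at least $cK$. ∎

Putting the two theorems together gives the lower bound.

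**Theorem 3.** *There are absolute constants $c_0>0$ and $H_0$ with the following property. For every $\gamma$ with $H\ge H_0$ and every $\epsilon>0$, there are arbitrarily large MDPs with $|\mathcal A|=H^{O(1)}$ and $R_{\max}=O(H\epsilon)$, each with an initial distribution $\mu$ and a distribution over classes $\mathcal P$, such that:*

1. *every class satisfies $\mathcal E_\infty(\Pi)\le\epsilon$;*
2. *every oracle algorithm making at most $2^{|\mathcal S|^{1-\gamma}}$ calls has, with probability at least $9/10$, loss at least*
$$c_0\,\frac{H^2}{\log H}\,\epsilon .$$

*Proof.* Each non-absorbing state of Definition 3 can occur at only one time $t\le2K\le H$. Multiply its rewards by $\gamma^{-t}\le4$. Discounted returns from $\mu$ then equal the former undiscounted returns, and action values at time $t$ are multiplied by $\gamma^{-t}$. By Theorem 1, $\mathcal E_\infty(\Pi)\le C_0m/K$ for an absolute constant $C_0$.

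For fixed $H$, the number of states is at most a constant times $n^{K+1}$. For large $n$ we thus have $|\mathcal S|\le n^{H/2}$, and the algorithm makes at most $Q=\lceil2^{\sqrt n}\rceil$ calls. As $|\mathcal K|\ge2^{\zeta n}$, Theorem 2 applies for large $n$ and gives loss at least $cK-m-7\ge cK/2$.

Finally, multiply all rewards by $\epsilon K/(C_0m)$. The greedy complexity becomes at most $\epsilon$, the rewards become $O(K\epsilon)$, and the loss becomes at least $cK^2\epsilon/(2C_0m)$. ∎

## 4 Discussion

We now place Theorem 3 among earlier lower bounds, compare it with the known guarantees, and draw some consequences.

### 4.1 Closely related analysis

The quadratic bound originates, for CPI, with Kakade and Langford (2002). Scherrer and Geist (2013) extended it to local optima, and Bhandari and Russo (2019) and Agarwal et al. (2021) developed related guarantees for policy gradient methods. The tightness examples of Bertsekas and Tsitsiklis (1996), Lesner and Scherrer (2013) and Russo (2020) concern specific dynamic programming schemes. They do not rule out a better use of the same policy space.

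Among lower bounds for all algorithms, those of Krishnamurthy et al. (2025) are statistical. Their MDP is unknown, and either an exploratory distribution or closure under greedy steps is withheld. Vlassis et al. (2012) prove that optimizing a restricted stochastic controller in a known model is NP-hard, with no closure assumption. Here the main work is to keep the closure property for *every mixture and every state*.

Hiding a fixed point at the end of a long path is the idea of Hirsch et al. (1989), and Rubinstein (2016) encodes such a path with an error-correcting code. Lemma 1 is a version of this idea on the simplex, built on the quadratic form of Motzkin and Straus (1965). Hazan and Koren (2016) prove lower bounds against optimization oracles in online learning and games. To our knowledge, the leases, decoys and audit, which bring these ideas into a known MDP, are new.

### 4.2 Relations to bounds of approximate dynamic programming

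Two standard arguments give the points of comparison. Similar uses of fixed-point theorems appear in de Farias and Van Roy (2000).

**Theorem 4.** *Suppose $\mathcal E_\infty(\Pi)\le\epsilon$. Then some $\pi\in\Pi$ has $\|v_*-v_\pi\|_\infty\le H\epsilon$. Moreover, $O(1+H^2R_{\max}^2/\epsilon^2)$ oracle calls suffice to find a policy in $\Pi$ with loss at most $2H^2\epsilon$.*

*Proof.* The correspondence $\pi\mapsto\{\pi'\in\Pi:T_{\pi'}v_\pi\ge Tv_\pi-\epsilon\}$ has nonempty convex values and a closed graph. Kakutani's theorem gives $\pi$ with $Tv_\pi-v_\pi\le\epsilon$. Apply (1) from each state.

For the second claim, take $\nu=d_{\mu,\pi_*}$, which the algorithm can compute. With exact advantages and an exact oracle, CPI reaches $\pi\in\mathcal G_\Pi(\pi,d_{\nu,\pi},\epsilon)$ within the stated number of calls (Kakade and Langford, 2002). Apply (2). ∎

Table 1 summarizes the situation on the instances of Theorem 3.

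| | Loss | Oracle calls |
|---|---|---|
| Best policy in $\Pi$ | at most $H\epsilon$ | existence only |
| Approximate local optimum | at most $2H^2\epsilon$ | $O(H^4)$ |
| Any oracle algorithm | $\Omega(H^2\epsilon/\log H)$ | at most $2^{\lvert\mathcal S\rvert^{1-\gamma}}$ |

*Table 1: What the space contains and what can be found.*

**Horizon term.** Non-stationary schemes obtain linear dependence by taking greedy steps with respect to the values of non-stationary policies (Scherrer and Lesner, 2012; Scherrer, 2014). They need the space to represent those additional greedy policies. Since Theorem 3 allows non-stationary outputs, some such extra assumption is necessary. Weisz et al. (2022) obtain a stationary policy with linear loss by switching between policies state by state, which can leave $\Pi$. The linear bound of Russo (2020) uses the special structure of state aggregation.

**Concentration and error terms.** Our instances have $\mathcal E_\nu(\Pi)\le\epsilon$ for every $\nu$, and the algorithm can make the coefficient in (2) equal to one. Adaptive choices of the sampling distribution are covered by the lower bound.

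### 4.3 Consequences of the analysis

**The better learning problem.** Scherrer and Geist proposed to look for $\pi\in\mathcal G_\Pi(\pi,\nu,\epsilon')$ in place of a local optimum. This problem is hard even when the tolerance $\epsilon'$ is much larger than the greedy error.

**Theorem 5.** *On the instances of Theorem 3, with $H$ large enough, let $\nu=d_{\mu,\pi_*}$. A policy $\pi\in\mathcal G_\Pi(\pi,\nu,\epsilon')$ can be found with $O(H^4)$ calls when $\epsilon'=2H\epsilon$. When $\epsilon'=c_0H\epsilon/(2\log H)$, finding one with probability greater than $1/10$ requires more than $2^{|\mathcal S|^{1-\gamma}}$ calls.*

*Proof.* The CPI policy of Theorem 4 has $d_{\nu,\pi}(Tv_\pi-v_\pi)\le2\epsilon$. Since $\nu\le Hd_{\nu,\pi}$, the first claim follows.

If $\pi\in\mathcal G_\Pi(\pi,\nu,\epsilon')$, then $\nu(Tv_\pi-v_\pi)\le\epsilon+\epsilon'$. By (1), its loss is at most $H(\epsilon+\epsilon')$. For the second value of $\epsilon'$ and large $H$, this is below the bound of Theorem 3. ∎

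**Tightness for local optima.** Apply Theorem 3 to CPI with $\nu=d_{\mu,\pi_*}$ and any fixed tolerance $\epsilon'>0$. Its number of calls does not depend on $|\mathcal S|$. We obtain approximate local optima of arbitrarily fine precision whose loss is $\Omega(H^2\epsilon/\log H)$. So (2) is tight up to the logarithm, even when the space contains a policy with loss at most $H\epsilon$.

## 5 Conclusion

A convex space that is uniformly nearly closed under greedy steps contains a policy whose loss is linear in the horizon. An efficient reduction to classification can only guarantee an essentially quadratic loss, which local search already achieves. A substantially better guarantee must use more structure in the space, assume a stronger closure property, or return a policy outside the space.

We have not closed the factor $\log H$, which comes from the length of the leases. Our instances also use $H^{O(1)}$ actions and a state space exponential in $H$, and the bound concerns oracle access. It would be interesting to know whether it persists with two actions, or as a complexity-theoretic hardness result when $\Pi$ is given by explicit linear inequalities.
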